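# Hilbert Space Contraction in Stochastic Control: Reduction to Optimal Stopping and a Nearly Linear Time Algorithm for Finite Problems with Few Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The analysis of optimal stopping by Tsitsiklis and Van Roy rests on one property: the dynamic programming operator contracts a weighted Euclidean norm. We study all finite Markov decision problems with this property, together with turn-based zero-sum games in which every pair of strategies satisfies a corresponding inequality. We prove that each such problem reduces to a short sequence of stopping problems, with controlled stopping rates, for a single uncontrolled chain. The reduction is constructive. Given the weights and the modulus $\alpha$, a randomized algorithm solves a problem of size $m$ with $q$ actions per state, to relative accuracy $\epsilon$, in $m\cdot\mathrm{poly}(q,\log m,\log\frac1{1-\alpha},\log\frac1\epsilon)$ operations on real numbers. Neither reversibility, nor mixing, nor similarity between the transition laws of different actions is assumed.**

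***Index Terms*—Computational complexity, dynamic programming, M-matrices, online learning, optimal stopping, stochastic games.**

## I. INTRODUCTION

A discounted dynamic programming operator always contracts the maximum norm. Tsitsiklis and Van Roy [19] observed that the operator of an optimal stopping problem also contracts a Hilbert space norm. They used this to prove convergence of temporal-difference learning with arbitrary basis functions, left open how far the argument reaches, and hoped that it would lead to methods of wider scope. This raises two questions. What does a control problem with this property look like? Is it easier to solve than a general one?

We address both questions for finite problems. Every problem in the class hides an uncontrolled chain, relative to which each action stops the chain at some rate and adds a perturbation that is bounded by the chain's energy form. No policy can accumulate more than a small total rate. It follows that, when the number of actions is polylogarithmic, Bellman's equation reduces to polylogarithmically many stopping equations. The chain and the rates can be found quickly, and so the whole problem can be solved in nearly linear time.

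To our knowledge, all earlier bounds for this class have a polynomial overhead. With $n$ states and input size $m$, value iteration takes order $m/(1-\alpha)$ operations per digit. In high dimension, evaluations of a black-box Euclidean contraction cannot do essentially better [17]. The ellipsoid method [18] depends only logarithmically on $1/(1-\alpha)$, but costs a power of $n$. Interior point methods for Markov decision problems [15], [5] also lose a power of $n$ when each state has few actions. Chen, Peng, and Wang [9] obtained nearly linear time for the obstacle problem of an undirected graph, which corresponds to stopping a reversible chain. Vladu [20] treated symmetric M-matrices with about $n^{1/3}$ linear solves.

Section II states the results. Section III shows how to solve a problem once its hidden chain is known. Section IV, which contains the main work, constructs the chain. Section V gives examples and a consequence for arbitrary discounted problems. Section VI discusses the origins of the techniques and the limits of the results.

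## II. PROBLEMS WITH A HILBERT SPACE STRUCTURE

### A. Assumptions and Main Results

There are $n$ states and $q$ actions at each. Action $a$ at state $x$ has a reward $g_a(x)$ and transition weights $P_a(x,y)\ge0$, which include any discount factor. Let $m$ be $nq$ plus the number of nonzero weights. Each state belongs to a maximizer or to a minimizer, and accordingly
$$(TJ)(x)=\max_a\,(g_a+P_aJ)(x)\quad\text{or}\quad\min_a\,(g_a+P_aJ)(x).$$
A *policy* $\sigma$ assigns a distribution over actions to every state of either player. A subscript $\sigma$ in place of $a$ denotes the statewise average, as in $P_\sigma$.

Given positive weights $\pi$, let $\langle z,z'\rangle_\pi=\sum_x\pi(x)z(x)z'(x)$.

*Assumption 1:* We are given $\pi$ and $\alpha\in(0,1)$ such that, for all $z$ and all deterministic policies $\sigma$,
$$\langle z,P_\sigma z\rangle_\pi\le\alpha\|z\|_\pi^2 .$$

By averaging, the inequality extends to all policies.

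With a single, maximizing player, the assumption holds whenever $T$ is an $\alpha$-contraction in $\|\cdot\|_\pi$. Indeed, $(T(t|z|)-T0)/t$ tends to $\max_aP_a|z|$ as $t\to\infty$, and this limit dominates $|P_\sigma z|$.

The assumption is what makes the mean temporal-difference update point toward its equilibrium for every basis, as in [19, Lemma 8]. For a single player it is also necessary for stability, apart from the boundary case $\alpha=1$. If $\langle z,P_\sigma z\rangle_\pi>\|z\|_\pi^2$ and $|z|$ is the only basis function, the mean update drives a large weight to infinity.

Put $M_a=I-P_a$ and
$$L=\log\frac{3m}{1-\alpha}.$$
Let "opt" denote the minimum at the maximizer's states and the maximum at the minimizer's. Bellman's equation becomes
$$\operatorname{opt}_a\,(M_aJ-g_a)=0. \tag{1}$$
We identify a function on the states with the diagonal matrix that multiplies by it.

*Theorem 1:* Under Assumption 1, there exist a policy $\sigma$, a function $d\ge0$, positive functions $D_1,\dots,D_q$ and $u$, and a scalar $B=O(qL^6)$ with the following properties. Let $M_0=M_\sigma+d$, and define $E_a$ by
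$$M_a=M_0+D_a+E_a.$$

1) For every $z$,
$$\sum_a\|D_a^{-1/2}E_az\|_\pi^2\le B\,\langle z,M_0z\rangle_\pi. \tag{2}$$

2) For every $a$,
$$M_au\ge D_au/B. \tag{3}$$

Here $M_0$ describes the uncontrolled chain and $D_a$ is the stopping rate of action $a$. Inequality (3) says that, after rescaling by $u$, the expected sum of these rates is at most $B$ under every policy.

A *stopping equation* for $M_0$ is an equation
$$M_0y+\operatorname{opt}_a\,(G_ay-b_a)=0, \tag{4}$$
where the $G_a$ are positive functions. After a diagonal rescaling, $-M_0$ generates a killed continuous-time chain. In (4), action $a$ stops this chain at rate $G_a(x)$ with payoff $b_a(x)/G_a(x)$, and has no other effect.

*Theorem 2:* Under Assumption 1, (1) has a unique solution $J^*$. Let $\bar g=\|\max_a|g_a|\|_\pi$, $\epsilon\in(0,1)$, and $Q=qL\log(3/\epsilon)$.

1) A function $J$ with $\|J-J^*\|_\pi\le\epsilon\bar g$ can be obtained by solving $Q^{O(1)}$ stopping equations. They all have the same matrix $M_0$, which does not depend on the rewards.

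2) A randomized algorithm, given only the problem, $\pi$, and $\alpha$, finds $M_0$ and such a $J$ in $mQ^{O(1)}$ operations, with probability at least $0.9$.

An operation is an arithmetic operation or comparison on real numbers, an evaluation of an elementary function, or a random draw. All implied constants are absolute.

### B. Preliminaries

Replacing $z$ by $\sqrt\pi z$, we assume that $\pi=1$. Since $0\le P_\sigma\le P_\sigma+P_\sigma'$ entrywise, we have $\|P_\sigma\|\le2$.

A positive quantity is *moderate* if its logarithm is $O(L)$ in absolute value. We write $X\lesssim Y$ for $X\le(qL)^{O(1)}Y$. For vector-valued functions, $|\cdot|$ is the Euclidean norm of the value, matrices act coordinatewise, and quadratic forms are summed over coordinates. A *Z-matrix* is one whose off-diagonal entries are nonpositive.

We will work with the family
$$M_a^\lambda=(\alpha+\lambda)I-P_a,\qquad (1-\alpha)/2\le\lambda\le2.$$
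The original problem is at level $\lambda=1-\alpha$. Until Section IV-D the level is fixed, and we omit the superscript. Write $\mathcal E_\sigma(z)=z'M_\sigma z$, so that $\lambda\|z\|^2\le\mathcal E_\sigma(z)\le5\|z\|^2$.

For two lists of numbers, $\operatorname{opt}_ay_a-\operatorname{opt}_a\bar y_a$ is a convex combination of the differences $y_a-\bar y_a$. Hence the left sides of (1) at $J$ and $\bar J$ differ by $M_\theta(J-\bar J)$ for some policy $\theta$. The left side is therefore Lipschitz and strongly monotone, and (1) has a unique solution, of norm at most $\bar g/\lambda$.

*Lemma 1:* Let $A$ be a Z-matrix with $z'Az\ge\mu\|z\|^2$ for some $\mu>0$.

1) $A^{-1}$ is nonnegative, and $1/\max_xA(x,x)\le A^{-1}1\le\sqrt n/\mu$.

2) If $f$ is concave, differentiable, and homogeneous of degree one, and $u,v>0$, then $Af(u,v)\ge\partial_1f\cdot Au+\partial_2f\cdot Av$.

3) If $u,v$ are moderate, $c\ge0$, $Au\ge0$, and $Av\ge cv$, then $A^{-1}(cu)\le O(L)u$.

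4) If $A$ is symmetric and $\psi>0$, then
$$(\psi f)'A(\psi f)=\sum_{x<y}|A(x,y)|\psi_x\psi_y(f_x-f_y)^2+\sum_x\psi_x(A\psi)_xf_x^2.$$

*Proof:* Write $A=sI-A_+$ with $A_+\ge0$. Testing on a Perron vector shows that $A_+$ has spectral radius below $s$, so $A^{-1}\ge0$. The bounds in 1) follow from the equation $A(A^{-1}1)=1$ and from $\|A^{-1}\|\le1/\mu$.

For 2), use $f(u_y,v_y)\le\nabla f(u_x,v_x)\cdot(u_y,v_y)$, with equality at $y=x$.

For 3), scale $v$ so that $v\ge u$, and let $f=u(1+\log(v/u))$. Part 2) gives $Af\ge\log(v/u)Au+(u/v)Av\ge cu$.

Part 4) follows by expansion. ∎

A *model of quality $B$* consists of a Z-matrix $M_0$ and moderate functions $D_a$ such that (2) holds, and (3) holds for some moderate $u$. We also require that $M_0$ have $O(m)$ nonzero entries, all of size $O(1)$, and that $\mathcal E_0(z):=z'M_0z\ge\lambda\|z\|^2$. The function $u$ need not be known.

The function $(s,D)\mapsto s^2/D$ is convex. Thus (2) gives $\|D_\sigma^{-1/2}E_\sigma z\|^2\le B\mathcal E_0(z)$ for every policy, and so $|z'E_\sigma z|\le\frac12\mathcal E_0(z)+\frac B2z'D_\sigma z$. Taking $B\ge1$, we obtain the inequalities of quadratic forms
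$$\mathcal E_0\le2\mathcal E_\sigma+BD_\sigma,\qquad\mathcal E_\sigma\le2\mathcal E_0+2BD_\sigma. \tag{5}$$

We use the following result without proof. It is [1, Th. 2], run with the solver of [10, Cor. 1.2].

*Theorem 3:* Let $A$ be a Z-matrix with $m$ nonzero entries and a nonnegative inverse, and let $\|A\|,\|A^{-1}\|\le K$. Given $b$ and $\delta\in(0,1)$, one can find $y$ with $\|Ay-b\|\le\delta\|b\|$, with high probability, in $m\log^{O(1)}(mK/\delta)$ operations.

Since the residual can be checked, repetition makes the failure probability as small as we need. We describe our algorithms with exact linear solves, and account for their errors in Section IV-E.

## III. SOLVING A PROBLEM FROM A MODEL

We first solve stopping equations by smoothing them and following the solution as the smoothing is removed.

*Lemma 2:* Let $M_0$ be the matrix of a model, and let the $G_a$ be moderate. Then (4) can be solved to accuracy $\epsilon\max_a\|b_a\|$ by $O(L(L+\log(1/\epsilon)))$ linear solves, with matrices $M_0+G$ for moderate functions $G$.

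*Proof:* Rescale the coordinates by the moderate function $M_0^{-1}1$, so that $M_01>0$. For each positive function $G$, the matrix $(M_0+G)^{-1}G$ is then nonnegative, with row sums at most one.

Write (4) as $M_0y+\beta(y)=0$. Each $\beta_x$ is increasing and piecewise linear, with moderate slopes. Let $R$ be a moderate multiple of $\max_a\|b_a\|$ that bounds the absolute values of the zeros of the $\beta_x$.

Let $\xi$ have density $e^{-|\xi|}/2$. Splitting the expectation at $|\xi|=O(L)$ gives
$$|E[\xi\beta_x'(s+\mu\xi)]|\le O(L)\,E[\beta_x'(s+\mu\xi)].$$
So the zero of $s\mapsto E[\beta_x(s+\mu\xi)]$ moves with speed $O(L)$ as $\mu$ varies. At $\mu=R$ it equals $R\zeta_x$, with $|\zeta_x|=O(L)$. Define
$$\beta_x(s,\mu)=E[\beta_x(s+\mu(\xi+\zeta_x))].$$
This function has a closed form with $O(q)$ terms. For some $1\le L_1=O(L)$, it satisfies
$$|\partial_\mu\beta|\le L_1\partial_s\beta,\qquad|\partial_s^2\beta|\le\partial_s\beta/\mu .$$

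Let $y_\mu$ solve $M_0y+\beta(y,\mu)=0$. Then $y_R=0$, and $y_0$ solves (4). The first inequality gives $\|dy_\mu/d\mu\|_\infty\le L_1$.

By the second inequality, the error in linearizing $\beta$ over a step $|e|\le\mu$ is at most $(\partial_s\beta)e^2/\mu$. A Newton step therefore reduces a maximum-norm distance from $y_\mu$ of at most $\mu/4$ to one of at most $\mu/16$. After the step, replace $\mu$ by $\mu'=(1-1/(16L_1))\mu$. The distance from $y_{\mu'}$ is at most $\mu/8$. It stays below $\mu'/4$ even if the step has a further error of $\mu/16$.

Start at $\mu=R$ with $y=0$, and continue until $(L_1+1)\mu$ is small enough. ∎

*Lemma 3:* Given a model of quality $B$, with $1\le B\lesssim1$, equation (1) can be solved to accuracy $\epsilon\bar g$ by means of $Q^{O(1)}$ stopping equations with $G_a=BD_a$. This holds for any rewards and any assignment of states to players.

*Proof:* Define an outer iteration by
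$$\operatorname{opt}_a\big((M_a+(B-1)D_a)J_{i+1}-(B-1)D_aJ_i-g_a\big)=0. \tag{6}$$
For some policy $\theta$, the errors satisfy $(M_\theta+(B-1)D_\theta)e_{i+1}=(B-1)D_\theta e_i$. By (3) and Lemma 1,
$$\|e_{i+1}/u\|_\infty\le\frac{B-1}{B-1+1/B}\|e_i/u\|_\infty\le(1-B^{-2})\|e_i/u\|_\infty .$$

To solve (6), put $b_a=g_a+(B-1)D_aJ_i$ and iterate the stopping equation
$$M_0y_{j+1}+\operatorname{opt}_a\,(BD_ay_{j+1}+E_ay_j-b_a)=0.$$
The solution of (6) is a fixed point. The errors now satisfy $(M_0+BD_\theta)e_{j+1}=-E_\theta e_j$ for some $\theta$. Taking the inner product with $e_{j+1}$ and completing the square yields
$$\mathcal E_0(e_{j+1})\le\frac1{4B}\|D_\theta^{-1/2}E_\theta e_j\|^2\le\tfrac14\mathcal E_0(e_j).$$
Both norms used here agree with the Euclidean norm up to moderate factors. ∎

## IV. CONSTRUCTING A MODEL

We first show that any policy can serve as the uncontrolled chain in (2). The resulting rates have a small expected sum under that policy, but possibly not under others. We then let a learning algorithm search for policies that accumulate large rates, and average the rates computed for the policies it tries.

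### A. Rates for a Single Policy

Fix a policy $\sigma$ and an action $a$. Let $S=(M_\sigma+M_\sigma')/2$ and $\Delta=M_a-M_\sigma$. Given $z$, consider the policy that takes action $a$ where $z_x(\Delta z)_x<0$ and follows $\sigma$ elsewhere. Its form is nonnegative, so
$$\sum_x\big(-z_x(\Delta z)_x\big)^+\le\mathcal E_\sigma(z). \tag{7}$$

For every $D>0$ we have $(-zs)^+\le(s-Dz)^2/(4D)$. The next two lemmas show that (7) survives this quadratic relaxation, up to logarithmic factors.

*Lemma 4:* There is an interval $\mathcal I$ with moderate endpoints, depending only on $L$, such that every vector-valued function $\Phi$ with $\mathcal E_\sigma(\Phi)=1$ satisfies
$$\sum_x\min_{D\in\mathcal I}\frac{|(\Delta\Phi)_x-D\Phi_x|^2}{D}=O(L^4).$$

*Proof:* We may assume that $\Phi$ takes values in $\mathbb R^n$. Let $\psi$ minimize $\mathcal E_\sigma$ subject to $\psi\ge|\Phi|+1/(3n)$. Since $S$ is a Z-matrix, $\mathcal E_\sigma(|\Phi|)\le1$. Hence $\mathcal E_\sigma(\psi)\le4$ and $\psi$ is moderate. Optimality gives $S\psi\ge0$. Put
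$$\tilde{\mathcal E}(f)=\mathcal E_\sigma(\psi f),\quad\tilde\Delta f=\psi\Delta(\psi f),\quad\kappa=\tilde\Delta1,\quad\phi=\Phi/\psi,\quad R=|\tilde\Delta\phi-\kappa\phi|.$$
Then $|\phi|\le1$, and (7) holds for $\tilde\Delta$ and $\tilde{\mathcal E}$. Applying it to the constant function gives $\sum_x\kappa_x^-\le4$.

Choose $D=(|\kappa|+R+1/n)/\psi^2$, which is moderate. The summand in the lemma is then at most
$$\frac{(2R+2\kappa^-+1/n)^2}{|\kappa|+R+1/n}\le\frac{12R^2}{|\kappa|+R}+12\kappa^-+\frac3n .$$
It remains to show that
$$\sum_{x:\,R_x\ge1/n}\frac{R_x^2}{|\kappa_x|+R_x}=O(L^4). \tag{8}$$
We do this by applying (7) to random test functions.

Let $f$ be the inner product of $\phi$ with a vector of independent random signs. Then $|f|\le\sqrt n$ and $E[\tilde{\mathcal E}(f)]=1$. For an integer power of two $\ell$ and an integer $i$, define the hat function $\Lambda_{\ell,i}(r)=(\ell-|r-i\ell|)^+$. For powers of two $t\le1$ and $\ell\ge t$, set
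$$v_{t,\ell}=2t+\sum_i\xi_i\Lambda_{\ell,i}(f).$$
Here the $\xi_i$ are independent and uniform on $\{-1,0,1\}$, except that $\xi_0=0$ when $\ell>4$. Thus $v_{t,\ell}$ is a 2-Lipschitz function of $f$ whose value at zero is at most 6 in absolute value. By Lemma 1-4) and (7),
$$E\Big[\sum_x(-v_{t,\ell}\tilde\Delta v_{t,\ell})^+(x)\Big]\le8E[\tilde{\mathcal E}(f)]+72\tilde{\mathcal E}(1)=O(1). \tag{9}$$

Fix $x$ with $R_x\ge1/n$. The Paley–Zygmund and Chebyshev inequalities show that, with probability at least $3/16-1/16$,
$$|\tilde\Delta(f-f_x)(x)|\ge R_x/2\quad\text{and}\quad|f_x|\le4. \tag{10}$$
Fix such an $f$. For a large constant $C$, put $s=R_x/(CL)$, and let $t$ be the largest power of two not exceeding $s/(|\kappa_x|+R_x)$. This number is moderate.

We now expand $r-f_x$ in hat functions. Let $p_\ell$ be piecewise linear on the grid $\ell\mathbb Z$, with value zero at the nodes that are less than $\ell$ from $f_x$, and value $r-f_x$ at every other node $r$. Let $\ell^*$ be the least power of two that is at least $\sqrt n$. Then
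$$r-f_x=(r-f_x-p_t)+\sum_{t\le\ell<\ell^*}(p_\ell-p_{2\ell})+p_{\ell^*}.$$
The first term involves at most two hats of scale $t$. The function $p_\ell-p_{2\ell}$ vanishes at the nodes of $\ell\mathbb Z$ whose distance from $f_x$ is less than $\ell$ or at least $4\ell$. On $[-\sqrt n,\sqrt n]$, the last term involves at most three hats.

So on this interval, $r-f_x$ is a combination of $O(L+\log C)$ hats with coefficients $O(1)$. Each of them either has scale $t$ or vanishes at $f_x$. If $C$ is large enough, (10) implies that one of them satisfies
$$|\tilde\Delta\Lambda_{\ell,i}(f)(x)|\ge4s.$$
It is not one of the omitted hats, since those are positive at $f_x$.

If $\ell=t$, then $v_{t,\ell}(x)\ge t$ always. If $\ell>t$, condition on the event that the hats positive at $f_x$ have zero coefficients. This event has probability at least $1/9$, and on it $v_{t,\ell}(x)=2t$. In either case, symmetry of the remaining coefficients shows that, with conditional probability at least $1/6$,
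$$\tilde\Delta v_{t,\ell}(x)\le2t|\kappa_x|-4s\le-2s.$$

Thus, summed over all pairs $(t,\ell)$, state $x$ contributes at least a constant times $R_x^2/(L^2(|\kappa_x|+R_x))$ to the left side of (9). Only $O(L^2)$ pairs occur, which proves (8). ∎

*Lemma 5:* Given $\sigma$, one can compute, with high probability and in $\lesssim m$ operations, functions $\tilde D_a$ with values in $\mathcal I$ such that for all $z$
$$\sum_a\|\tilde D_a^{-1/2}(M_a-M_\sigma-\tilde D_a)z\|^2\le B_0\mathcal E_\sigma(z),\qquad B_0=O(qL^5). \tag{11}$$
Furthermore, if $u$ is moderate and $M_\sigma u\ge0$, then
$$M_\sigma^{-1}(\tilde D_\sigma u)\le O(B_0L)u. \tag{12}$$

*Proof:* Treat one action at a time. Let $B_1=O(L^4)$ be the bound in Lemma 4, and put $1/\gamma=(1+16B_1)(1+\log n)$. Let $C(D)$ be the rank-one $2\times2$ matrix of the form $(s,z)\mapsto(s-Dz)^2/D$.

For each state, keep a weight $p_x$, initially zero, and a $2\times2$ matrix $Y_x$, initially $(\lambda/17)I$. Let $Y$ be the matrix of the form obtained by evaluating $Y_x$ at $((\Delta z)_x,z_x)$ and summing over $x$. Initially $Y\preceq S$. Define
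$$\Theta=\log\operatorname{tr}e^{S^{-1/2}YS^{-1/2}},\qquad X=e^{-\Theta}S^{-1/2}e^{S^{-1/2}YS^{-1/2}}S^{-1/2}.$$
If $X=\Phi\Phi'$, then $\mathcal E_\sigma(\Phi)=1$. Call $|(\Delta\Phi)_x-D\Phi_x|^2/D$ the *cost* of $D$ at $x$. Suppose that all costs can be estimated within a factor of two, up to a common scalar.

In each step, let $U=\{x:p_x<1\}$. At each $x\in U$, select the $D\in\mathcal I$ of least estimated cost, and keep the $\lceil|U|/2\rceil$ states whose estimates are smallest. By Lemma 4, each has true cost at most $8B_1/|U|$. At these states, add $\delta_x$ to $p_x$ and $\delta_xC(D)$ to $Y_x$, where
$$\delta_x=\min\{1-p_x,\ \gamma/\operatorname{tr}(Y_x^{-1}C(D))\}.$$

As long as $\Theta\le1/\gamma$, the increment of $Y$ is at most $\gamma Y\preceq S$. The Golden–Thompson inequality, together with $e^Z\preceq I+2Z$ for $0\preceq Z\preceq I$, shows that $\Theta$ grows by at most $16B_1\sum_x\delta_x/|U|$. Since $|U|\ge\max\{1,\sum_x(1-p_x)\}$, the total growth is at most $16B_1(1+\log n)$. Hence $\Theta\le1/\gamma$ throughout, and $Y\preceq S/\gamma$.

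An update at $x$ either brings $p_x$ to one or multiplies $\det Y_x$ by $1+\gamma$. This determinant stays moderate, so each state is updated $O(L/\gamma)$ times. Consequently $|U|$ halves within $O(L/\gamma)$ steps, and $U$ is empty after $O(L^2/\gamma)$ steps. Let $\tilde D_a(x)$ be the average of the selected values, with weights $\delta_x$. Convexity of $C(D)$ in $D$ gives (11).

To estimate the costs, apply Lemma 1-4) with $\psi=S^{-1}1$. This gives a factorization $S=VV'$ in which $V$ has $O(m)$ nonzero entries. Up to a scalar, we can take $\Phi=e^{S^{-1}Y/2}S^{-1}V$. Multiply $\Phi$ on the right by a Gaussian matrix with $O(L)$ columns. With failure probability $e^{-cL}$, for any prescribed constant $c$, this preserves squared norms within a factor of two in each of the $n$ spaces spanned by $\Phi_x$ and $(\Delta\Phi)_x$. Because $Y\preceq S/\gamma$, the exponential can be applied through $L^{O(1)}$ terms of its series. The best $D$ is a ratio of two norms, clipped to $\mathcal I$.

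Finally, the $\sigma$-average of $M_a-M_\sigma-\tilde D_a$ is $-\tilde D_\sigma$. So (11) and convexity give $z'\tilde D_\sigma z\le B_0\mathcal E_\sigma(z)$. The function $v=(M_\sigma-\tilde D_\sigma/(2B_0))^{-1}1$ is then moderate, and Lemma 1-3) yields (12). ∎

### B. Learning Against All Policies

In this subsection we have a model of quality $B\lesssim1$. We also know a moderate function $u$ for which
$$k_a:=M_au/u\ \text{ is moderate},\qquad D_a\lesssim k_a. \tag{13}$$
Change coordinates so that $u=1$. The weights become $\pi=u^2$, all forms are taken with these weights, and (2) and (5) are preserved. We now have
$$(M_af)_x=k_a(x)f_x+\sum_yP_a(x,y)(f_x-f_y).$$

Our goal is a regret bound that holds from every initial state and does not grow polynomially with the horizon. Inequality (2) concerns only averages under $\pi$. The first lemma transfers it to the trajectories of an arbitrary policy.

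Fix a deterministic policy $\tau$ and a probability vector $\nu\ge1/(2n)$. Let $F'=\nu'M_\tau^{-1}$ be the occupation measure, and write $F[f]=\sum_xF_xf_x$. Then $F[M_\tau f]=\nu'f$ and $F[k_\tau]=1$. Also $1/(6n)\le F\le1/k_\tau$, so $w=\sqrt{F/\pi}$ is moderate. With $\rho=w_y/w_x$, define
$$(\Gamma_\sigma f)_x=\sum_yP_\sigma(x,y)\,\rho\,|f_x-f_y|^2,\qquad V_\sigma=1+F[k_\sigma].$$

*Lemma 6:* The following hold for every policy $\sigma$.

1) If $f$ is vector-valued, of any dimension, and $|f|\le2$, then $F[|(M_\sigma-M_\tau)f|]\lesssim V_\sigma+F[\Gamma_\tau f]$.

2) If $0\le h\le2$ and $M_\sigma h\le2k_\sigma$, then $F[\Gamma_\tau h]\lesssim V_\sigma$.

*Proof:* Write $V=V_\sigma$, and let $\theta$ denote either $\sigma$ or $\tau$. Define
$$H_\theta(x)=\sum_yP_\theta(x,y)(1-\rho+\rho\log\rho),$$
$$(\mathcal L_\theta f)_x=\sum_yP_\theta(x,y)\rho\,(f_x-f_y)=\Big(\frac{M_\theta(wf)-fM_\theta w}{w}\Big)_x .$$

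We start with $\tau$. Since $\mathcal E_\tau(w)=F[M_\tau w/w]$ and $F[M_\tau\log w]=\nu'\log w$,
$$\mathcal E_\tau(w)+F\Big[\sum_yP_\tau(\cdot,y)(\rho-1-\log\rho)\Big]=1+\nu'\log w-F[k_\tau\log w]=O(L).$$
Both terms on the left are nonnegative. Comparing derivatives shows that $1-\rho+\rho\log\rho$ and $\rho\log^2\rho$ are both at most $(2+|\log\rho|)^2(\rho-1-\log\rho)$. Therefore
$$\mathcal E_\tau(w)+F[H_\tau]+F[\Gamma_\tau\log w]\lesssim1. \tag{14}$$
By (5) and (13), it follows that $\mathcal E_\sigma(w)\lesssim V$.

Now let $|f|\le1$, and put $G(f)=V+\min_\theta F[\Gamma_\theta f]$. Append the coordinate $\sqrt{4-|f|^2}$ to $f$, obtaining a function $\hat f$ of constant norm 2. We have $\Gamma_\theta f\le\Gamma_\theta\hat f\le2\Gamma_\theta f$ and
$$\mathcal E_\theta(w\hat f)=4\mathcal E_\theta(w)+\tfrac12F[\Gamma_\theta\hat f].$$
Use this identity for the minimizing $\theta$, apply (5), and then use it for the other policy. The result is
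$$\mathcal E_0(wf)+F[\Gamma_\sigma f]+F[\Gamma_\tau f]\lesssim G(f). \tag{15}$$
Since $M_\sigma-M_\tau=D_\sigma-D_\tau+E_\sigma-E_\tau$, inequality (2) and the Cauchy–Schwarz inequality give
$$F\big[|(M_\sigma-M_\tau)(wf)|/w\big]\lesssim V+\sqrt{V\mathcal E_0(wf)} .$$
Applying this to $f$ and to the constant function, we find
$$F[|(\mathcal L_\sigma-\mathcal L_\tau)f|]\lesssim\sqrt{VG(f)}. \tag{16}$$
By scaling, (15) and (16) hold whenever $|f|\lesssim1$.

Next, $H_\theta=M_\theta w/w-k_\theta-\mathcal L_\theta\log w$. Subtracting these identities for $\sigma$ and $\tau$, and using (14) and (16), gives $F[H_\sigma]\lesssim V$.

The elementary bounds
$$(1-\sqrt\rho)^2\le1-\rho+\rho\log\rho,\qquad(1+\sqrt\rho)^2\le8\rho+2(1-\sqrt\rho)^2$$
show that, for $|f|\le1$,
$$|M_\theta f-k_\theta f-\mathcal L_\theta f|_x\le\sum_yP_\theta(x,y)|1-\rho||f_x-f_y|\le\sqrt{8H_\theta(\Gamma_\theta f+H_\theta)}\,(x).$$
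Combining this with (15) and (16), we obtain, for $|f|\lesssim1$,
$$F[|(M_\sigma-M_\tau)f|]\lesssim\sqrt{VG(f)}. \tag{17}$$
This proves 1).

For 2), note that
$$\sum_yP_\sigma(x,y)(h_x-h_y)^2=\big(2hM_\sigma h-M_\sigma(h^2)-k_\sigma h^2\big)_x .$$
We have $F[M_\tau(h^2)]\ge0$ and $G(h^2)\le16G(h)$. By (17), the $F$-sum of the left side is $\lesssim\sqrt{VG(h)}$. Since $\rho\le2+2(1-\sqrt\rho)^2$, the function $\Gamma_\sigma h$ is at most twice that left side plus $8H_\sigma$. Hence $G(h)\lesssim\sqrt{VG(h)}$, that is, $G(h)\lesssim V$. Now apply (15). ∎

The next lemma describes the learning rule used at one state. Its regret depends on the scales of the comparison action and of the actions actually played. Other actions matter only to the extent that their gains exceed their own scales.

*Lemma 7:* Let $\kappa_1,\dots,\kappa_q$ be moderate, and let $N\ge64$ be a cube. In round $j=1,\dots,N$, a distribution $\sigma_j$ is chosen, and then gains $|r_a^j|\le e^{O(L)}$ are revealed. There is a rule for choosing the $\sigma_j$ with the following property. Suppose that, for some $\gamma_a^j\ge0$ and $Z\ge0$,
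$$|r_a^j|\le\kappa_{\sigma_j}+\gamma_a^j,\qquad\Big(\frac1N\sum_j(\gamma_a^j)^2\Big)^{1/2}\le\kappa_a+Z\quad\text{for all }a,j.$$
Let $\bar\kappa=\frac1N\sum_j\kappa_{\sigma_j}$ and $L_2=L+\log N$. Then, for every $a$,
$$\frac1N\sum_j(r_a^j-r^j_{\sigma_j})\le O(L_2^3N^{-1/6})(\kappa_a+\bar\kappa+Z).$$

*Proof:* Let $K=N^{1/3}$ and
$$e_j=\max_a\Big(\big(\textstyle\sum_{i\le j}(r_a^i)^2\big)^{1/2}-\sqrt N\kappa_a\Big).$$
The rule works in epochs, each with a level $\Xi$. The first level is $\kappa_{\min}$. An epoch ends after the first round in which $e_j>\Xi$, and the next level is $2e_j$. There are $O(L_2)$ epochs, and all levels are at most $\Xi^*=\max\{\kappa_{\min},2e_N\}$. In the last round of an epoch, clip each $r_a^j$ to magnitude $\sqrt N\kappa_a+\Xi$. This changes it by at most $\Xi^*$.

Within an epoch, put $t_a=K\sqrt N\kappa_a+2\Xi$ and $\beta=t_{\min}/\sum_at_a$. The clipped gains satisfy $|r_a^j|\le t_a/2$ and $\sum_j(r_a^j)^2\le t_a^2$. For $W\in\mathbb R^q$, define
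$$\Psi(W)=\min_\mu\Big\{\mu+\beta\sum_at_ae^{(W_a-\mu)/t_a}\Big\}.$$
At the minimizing $\mu$, the numbers $\sigma(a)=\beta e^{(W_a-\mu)/t_a}$ sum to one and form the gradient of $\Psi$. Start each epoch with $W=0$. In each round, play this $\sigma$ and add $t_a\log(1+r_a^j/t_a)$ to $W_a$.

Keeping the old $\mu$ shows that $\Psi$ grows by at most $r^j_{\sigma_j}$. Also $\Psi(0)\le t_{\min}$ and $\Psi(W)\ge\mu\ge W_a-t_a\log(1/\beta)$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, the regret in an epoch is $O(Lt_a+\Xi^*)$. The total regret is therefore
$$O(L_2^2)(K\sqrt N\kappa_a+\Xi^*). \tag{18}$$

To bound $\Xi^*$, we show that $\kappa_{\sigma_j}$ varies slowly. At the start of an epoch, $t_\sigma=\Psi-\mu\le t_{\min}(1+\log(1/\beta))$. So the quantity $y=\kappa_\sigma+\Xi/\sqrt N$ starts at $O(L)(\kappa_{\min}+\Xi/\sqrt N)$.

Interpolate an update linearly over unit time. Then $|\dot W_a|\le2(\sqrt N\kappa_a+\Xi)$ and $\dot t_\sigma=\sum_a\sigma(a)\dot W_a-\dot\mu$. Here $\dot\mu$ is the average of the $\dot W_a$ with weights proportional to $\sigma(a)/t_a$. Under these weights the mean of $\kappa_a$ is at most $\kappa_\sigma$. It follows that $|\dot y|\le4y/K$.

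Compare $y$ with its values in the preceding $K$ rounds, or with its initial value if the epoch is younger than that. This gives
$$\max_j\kappa_{\sigma_j}\le O(L)\big(N\bar\kappa/K+\Xi^*/\sqrt N\big).$$
The hypothesis implies $e_N\le\sqrt NZ+(N\bar\kappa\max_j\kappa_{\sigma_j})^{1/2}$. Solving the two inequalities for $\Xi^*$ gives $\Xi^*\le O(L)(\sqrt NZ+N^{5/6}\bar\kappa)$. Substitute this in (18). ∎

*Lemma 8:* Let $0<\eta\le1$, with $1/\eta\lesssim1$. There exist $N\lesssim1$ and a rule for choosing policies $\sigma_1,\dots,\sigma_N$, using $\lesssim m$ operations, with the following property. Suppose that rewards $0\le c_a^j\le k_a+k_{\sigma_j}$ are revealed after $\sigma_j$ is chosen. Let $h_j=M_{\sigma_j}^{-1}c^j_{\sigma_j}$, and let $\bar c$ be the average of the $c^j$. Then every deterministic policy $\tau$ satisfies
$$\|M_\tau^{-1}\bar c_\tau\|_\infty\le2\max_j\|h_j\|_\infty+4\eta .$$

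*Proof:* Note that $0\le h_j\le2$. Let $o$ be a deterministic policy that minimizes $k_a$ at each state. At each state, run the rule of Lemma 7 with gains
$$r_a^j=c_a^j-\eta k_a-(M_a-M_o)h_j$$
and scales $\kappa_a=(2A+2)k_a$. The scalar $A\ge1$ is chosen below.

Fix $\tau$ and a state $x_0$. Let $\nu$ be the equal mixture of the point mass at $x_0$ and the uniform distribution. Bars will denote averages over $j$. Put $f=(h_1,\dots,h_N)/\sqrt N$, so that $|f|\le2$. Lemma 6-2) gives $F[\Gamma_\tau f]\lesssim1+F[\bar k]$, where $\bar k$ is the average of the $k_{\sigma_j}$. By Lemma 6-1), there is an $A\lesssim1$, independent of $N$, $\tau$, and $x_0$, such that for every policy $\theta$
$$F\big[|(M_\theta-M_\tau)f|-Ak_\theta\big]\le A(1+F[\bar k]).$$
Choose $\theta$ to maximize the bracket at each state. The nonnegative function
$$Y=\max_a\big(|(M_a-M_\tau)f|-Ak_a\big)+Ak_\tau$$
then satisfies $F[Y]\le A(2+F[\bar k])$.

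Since $k_o\le k_a$, we have $|(M_a-M_o)f|\le2Ak_a+2Y$. So Lemma 7 applies with $\gamma_a^j=2k_a+|(M_a-M_o)h_j|$ and $Z=2Y$. Its instantaneous regret is
$$r_a^j-r^j_{\sigma_j}=c_a^j-M_ah_j-\eta k_a+\eta k_{\sigma_j}.$$
Take $a=\tau(x)$ and sum against $F$. This gives
$$F[\bar c_\tau]-\nu'\bar h-\eta+\eta F[\bar k]\le O(AL_2^3N^{-1/6})(1+F[\bar k]).$$
Choose $N\lesssim1$ so that the coefficient on the right is at most $\eta$. Then $F[\bar c_\tau]\le\nu'\bar h+2\eta$. Finally, $(M_\tau^{-1}\bar c_\tau)(x_0)\le2F[\bar c_\tau]$. ∎

### C. Improving a Model

The essential point of the next lemma is that the quality of its output does not depend on the quality of its input.

*Lemma 9:* Given a model of quality $B\lesssim1$, one can compute, with high probability and in $\lesssim m$ operations, a model of quality $O(qL^6)$ at the same level. Its matrix has the form $M_\sigma+d$ with $d\ge0$. None of the bounds on the new model depends on those for the old one.

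*Proof:* Use Lemmas 2 and 3 to solve
$$\min_a(M_au_1-1)=0,\qquad\min_a(M_au_2-D_au_1)=0.$$
Each solution is the value of some deterministic policy. By Lemma 1 and (3), $u_1$ is moderate and $0\le u_2\le Ru_1$, with $R=O(BL)$. Put $u=u_1+u_2/R$. Then $u_1\le u\le2u_1$, and $k_a=M_au/u$ satisfies
$$\max\{1/u,\ D_a/(2R)\}\le k_a\le3 .$$
Thus (13) holds.

Given a policy $\sigma$, compute $\tilde D$ by Lemma 5. To use these rates as rewards in Lemma 8, we truncate them:
$$\hat D_a=\min\{\tilde D_a,\ W(k_a+k_\sigma)\}.$$
We claim that, for a suitable $1\le W\lesssim1$,
$$\sum_a\|\hat D_a^{-1/2}(M_a-M_\sigma-\hat D_a)z\|^2\le O(B_0)\big(\mathcal E_\sigma(z)+z'k_\sigma z\big). \tag{19}$$

Consider a state and an action at which truncation occurs. Write
$$s=(M_a-M_\sigma)z,\quad C(D)=\frac{(s-Dz)^2}{D},\quad e=\frac{(E_az)^2}{D_a}+\frac{(E_\sigma z)^2}{D_\sigma},\quad\delta=\frac{2R}W.$$
The old model gives $s=(D_a-D_\sigma)z+E_az-E_\sigma z$, and $D_a+D_\sigma\le\delta\hat D_a$. Hence
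$$s^2/\hat D_a\le3\delta^2\hat D_az^2+3\delta e.$$
We also have $\hat D_az^2\le\tilde D_az^2\le2C(\tilde D_a)+2s^2/\hat D_a$. If $\delta\le1/4$, these two inequalities imply
$$C(\hat D_a)\le2s^2/\hat D_a+2\hat D_az^2=O\big(C(\tilde D_a)+\delta e\big).$$
By (2) and (5), the sum of $e$ over states and actions is $\lesssim\mathcal E_\sigma(z)+z'k_\sigma z$. So a sufficiently large $W\lesssim1$ gives (19).

Now set
$$M_0^\sigma=M_\sigma+k_\sigma,\qquad D_a^\sigma=\hat D_a+k_\sigma .$$
The remainder $M_a-M_0^\sigma-D_a^\sigma$ differs from the one in (19) by $2k_\sigma$. This pair therefore satisfies (2) with constant $O(B_0)$. It also satisfies $D_a^\sigma\le(W+1)(k_a+k_\sigma)$. By (12) and $M_\sigma^{-1}(k_\sigma u)=u$,
$$M_\sigma^{-1}(D^\sigma_\sigma u)\le O(B_0L)u .$$

Apply Lemma 8 with $\eta=1/(W+1)$ and $c^j=\eta D^{\sigma_j}$. Let $\bar M_0$ and $\bar D$ be the averages of the $M_0^{\sigma_j}$ and the $D^{\sigma_j}$. Inequality (2) is jointly convex in $(M_0,D)$, so it holds for the averages with constant $O(B_0)$.

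In the present coordinates, Lemma 8 says that $M_\tau^{-1}(\bar D_\tau u)\le B_2u$ for every deterministic $\tau$, where $B_2=O(B_0L)$. The solution $u_3$ of $\min_a(M_au_3-\bar D_au)=0$ thus lies between $0$ and $B_2u$. The function $\bar u=u+u_3/B_2$ is moderate, and
$$M_a\bar u\ge\bar D_au/B_2\ge\bar D_a\bar u/(2B_2).$$
This is (3). ∎

### D. Proof of Theorems 1 and 2

We pass through the levels $\lambda=2^i(1-\alpha)$, starting from the one in $[1,2)$ and ending at $1-\alpha$. For each level, let $v_\lambda$ solve $\min_a(M_a^{\lambda/2}v-1)=0$. This function is moderate and satisfies $M_a^\lambda v_\lambda\ge(\lambda/2)v_\lambda$. It is used only in the analysis.

At the first level, take $M_0=\lambda I$ and $D_a=1$. Then $\|E_a\|\le3$, so this is a model of quality $9q$, with $u=v_\lambda$.

Suppose that $(M_0,D)$ is a model of quality $B$ at level $2\lambda$, and that $u$ satisfies (3) there. Replace $M_0$ by $M_0-\lambda I$. The remainders $E_a$ at level $\lambda$ are unchanged, and $\mathcal E_0$ decreases by at most half. By Lemma 1-2), the moderate function $\hat u=u^{1/3}v_\lambda^{2/3}$ satisfies
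$$\frac{M_a^\lambda\hat u}{\hat u}\ge\frac13\Big(\frac{D_a}B-\lambda\Big)+\frac23\cdot\frac\lambda2=\frac{D_a}{3B}.$$
We thus have a model of quality $3B$ at level $\lambda$, and Lemma 9 restores the quality to $O(qL^6)$.

After $O(L)$ levels we have a model for the original problem. This proves Theorem 1. The construction has not used the rewards, so Lemma 3 gives Part 1) of Theorem 2. Part 2) follows from Lemma 2, Theorem 3, and a union bound over the randomized steps. ∎

### E. On Inexact Computation

Up to a moderate diagonal scaling, every matrix we invert is a Z-matrix with $O(m)$ nonzero entries, a positive definite form, and moderate norm and inverse norm. Theorem 3 therefore provides relative accuracy $\exp(-Q^{c})$, for any fixed $c$, within the stated time. The scalar equations for $\zeta_x$ and $\mu$ can be solved to the same accuracy by bisection. Errors of this size are harmless, for the following reasons.

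- Lemma 2 has explicit slack, and the iterations of Lemma 3 are contractions.
- The functions $M_0^{-1}1$, $S^{-1}1$, $u_1$, and $u_2$ are used only through inequalities with moderate right sides. These survive up to a factor of two.
- In Lemma 5, an additive error of $1/n$ in each normalized cost changes only the constant in $B_1$. This also covers truncation of the exponential series.
- In Lemma 8, an approximate $h_j$ is exact for slightly perturbed rewards. The rewards supplied by Lemma 9 are moderate, so only constants change.
- An error in the played distribution adds a negligible amount to the bound in Lemma 7, because the scales are moderate.

## V. EXAMPLES

### A. Stopping Combined with Drift Control

Let $P$ be any chain with a positive invariant distribution $\pi$, and let $\gamma$ be a discount factor. Suppose that
$$P_a(x,y)=\gamma P(x,y)\ell_a(x,y),\qquad\ell_a\ge0,\qquad\sum_yP(x,y)\ell_a(x,y)^2\le1+\chi.$$
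The Cauchy–Schwarz inequality gives Assumption 1 with $\alpha=\gamma\sqrt{1+\chi}$, provided that this is less than one. The choice $\ell_a=0$ represents stopping. Taking $\chi=0$ covers the finite-state problems of [19] and turn-based stopping games. Positive $\chi$ also allows either player to steer the process.

### B. Actions with Disjoint Supports

Assumption 1 does not require the transition laws of different actions to be close. Let $H$ be a Hadamard matrix of order $n$ whose first row is constant, and replace that row by zeros. Put
$$P_\pm(x,y)=(1-1/n)\,\frac{1\pm H(x,y)}{n}.$$
At all states but one, the two actions have disjoint supports. Splitting $z$ into its constant and mean-zero parts gives $\|P_\sigma\|\le(1-1/n)\sqrt{1+1/n}\le1-1/(2n)$. This is why (2) is formulated as a spectral inequality rather than as a bound on individual rows.

### C. Arbitrary Discounted Problems

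Theorem 2 also gives a bound when Assumption 1 fails, in terms of the extent of the failure.

*Corollary 1:* Consider a finite Markov decision problem or turn-based game with substochastic transition matrices $\hat P_a$, discount factor $\gamma\in(0,1)$, and rewards in $[-1,1]$. Suppose that we are given a positive probability vector $\pi$ and a scalar $\omega\ge1$ such that $\langle z,\hat P_\sigma z\rangle_\pi\le\omega\|z\|_\pi^2$ for all $z$ and $\sigma$. Then, with probability at least $0.9$, the value can be computed within $\epsilon$ in the maximum norm using
$$m\Big(1+\frac{\omega-1}{1-\gamma}\Big)\Big(q\log\frac{3m\omega}{(1-\gamma)\pi_{\min}\epsilon}\Big)^{O(1)}$$
operations.

*Proof:* Define $J_{i+1}$ by $\omega J_{i+1}=TJ_{i+1}+(\omega-1)J_i$. This is a Bellman equation with weights $\gamma\hat P_a/\omega$, which satisfy Assumption 1 with $\alpha=\gamma$. Solve it by Theorem 2, checking the residual and repeating if necessary. The errors satisfy $(\omega I-\gamma\hat P_\theta)e_{i+1}=(\omega-1)e_i$ for some policy $\theta$. They therefore contract in the maximum norm by the factor $(\omega-1)/(\omega-\gamma)$. ∎

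Thus the factor $1/(1-\gamma)$ in the cost of value iteration is replaced by $1+(\omega-1)/(1-\gamma)$. In Section V-A, one can take $\omega=\sqrt{1+\chi}$. If $\chi$ and $1-\gamma$ are both proportional to a time step, as when a diffusion with bounded drift control is discretized, the new factor stays bounded as the step tends to zero.

## VI. CONCLUSION

We have shown that, for finite problems with few actions, the Hilbert space property used in [19] forces a problem to be reducible to stopping, and makes it solvable in nearly linear time.

Several ingredients have earlier origins.

- Passing from a family of quadratic inequalities to a single certificate is the theme of the matrix cube theorem [4]. Lemma 4 is a one-sided statement of this kind, and it relies on the sign pattern of $S$. The use of a positive supersolution to bound a drift by an energy form is familiar from potential theory; see [16].
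- Lemma 5 combines sketched matrix multiplicative weights [2] with the width-independent increments of [21].
- Running one learner at each state follows [14]. Lemma 7 builds on weighted entropy for experts with different scales [6], [8], the logarithmic update of [7], and the clipping device of [11].
- Halving a diagonal shift is the strategy used for linear M-matrix systems in [1].
- The Newton analysis in Lemma 2 uses the derivative condition of [3], and exponential smoothing of stopping problems appears in [12].
- The inner iteration of Lemma 3 resembles the fixed-point construction for reflected backward equations in [13].

The results have limits. The weights $\pi$ must be supplied, and the number of actions enters polynomially. The power of the logarithm is large, and we make no claim of practical efficiency. The algorithm also needs the transition weights explicitly. Whether the hidden chain can be learned from simulated trajectories, in a state space too large to enumerate, remains open.
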